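# A SHARP EXPONENT THRESHOLD FOR NON-CONVEX TV DENOISING UNDER IMPULSE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the denoising model of Jung, Jeong and Yun, which combines $\ell_1$ fidelity with the power $q_1$ of the gradient and the power $q_2$ of the Hessian, on $N\times N$ grids as $N\to\infty$. For piecewise $C^2$ images and subpolynomial weights large enough to control the noise, global minimizers staircase if $2q_1<1+q_2$ and recover the gradient if $2q_1>1+q_2$. We give error exponents on both sides. Piecewise affine images with vertical edges can be recovered exactly if and only if $2q_1>1+q_2$. In that range, with explicit weights, a constant start and exact subproblem solutions, the iteratively reweighted $\ell_1$ algorithm reaches such images in $O(\log\log N)$ steps. If also $q_2>3/4$, it attains mean error at most $N^{-1+o(1)}$, without staircasing, on every piecewise $C^2$ image. The results hold with high probability for salt-and-pepper noise of any density in $(0,1)$.

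## 1. Introduction

We consider the restoration of an image in which a fixed proportion of the pixels has been overwritten by impulses. The $\ell_1$ fidelity term suits this problem because it can fit the undamaged pixels exactly [9]. It is usually paired with total variation (TV), which keeps edges but tends to turn slopes into staircases.

Two remedies are common: a second-order term [14] and a concave power of the derivatives [6]. Oh, Woo, Yun and Kang [13] combined them. Jung, Jeong and Yun [8] carried the combination over to impulse noise in the NCTV$\ell_1$ model, with exponents $q_1$ for the gradient and $q_2$ for the Hessian, and solved it by an iteratively reweighted $\ell_1$ algorithm (IR$\ell_1$). They proved that an accumulation point is stationary if its gradient and Hessian vanish at no pixel. Their evidence that the model removes impulses, keeps edges and reduces staircasing is numerical.

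Theory for related non-convex models includes lower bounds on nonzero differences or residuals [3, 10, 17] and convergence of algorithms to stationary points [12, 16, 17]. These results do not measure the distance to the clean image on fine grids. Staircasing has been analyzed for other functionals. It is excluded for a one-dimensional higher-order model in [4], and quantified for one-dimensional Perona–Malik energies in [5, 15]; see [1] for related limits in higher dimensions. We know of no earlier result deciding which exponents make the hybrid model work.

We show that the answer is governed by the line $2q_1=1+q_2$. The following statements are asymptotic and hold with high probability.

- For piecewise $C^2$ images and weights $N^{o(1)}$, the first at least a large multiple of $\log N$, global minimizers staircase when $2q_1<1+q_2$. They recover the gradient when $2q_1>1+q_2$. The error exponent jumps across the line (Theorem 2.3).
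- Suitable weights recover every piecewise affine image with vertical edges exactly if and only if $2q_1>1+q_2$ (Theorems 3.1 and 5.1). This excludes TV$\ell_1$, the convex hybrid model, and every choice $q_1=q_2$, such as the one tested in [8].
- For $2q_1>1+q_2$ and explicit weights, IR$\ell_1$ with a constant start and exact inner solutions terminates at these images (Theorem 4.3). If also $q_2>3/4$, it nearly minimizes the energy and attains the optimal worst-case error exponent on piecewise $C^2$ images (Theorem 4.4).

Three ideas are borrowed. Lemma 2.2 is a truncated lattice form of the interval argument behind the Gagliardo–Nirenberg inequality [11]. Balancing the cost of a step against the fidelity term follows [5, 15]. Lemma 4.1 uses De Giorgi's device of selecting a good boundary layer.

Our notation is as follows. Let $\Omega=\{1,\dots,N\}^2$, $U=[0,1]^\Omega$ and $\lambda=\log N$. The horizontal and vertical forward differences are $D_1,D_2$, the centered second differences are $D_{11},D_{22}$, and $D_{12}$ is the forward mixed difference. Each is set to zero where its stencil leaves $\Omega$. The vectors $\nabla u=(D_1u,D_2u)$ and $\nabla^2u=(D_{11}u,D_{22}u,D_{12}u)$ carry the Euclidean norm $|\cdot|$. We write $\|v\|_Q=\sum_{x\in Q}|v(x)|$ and $\|v\|_1=\|v\|_\Omega$. The positive constants $C$ and $\kappa$ may change between lines but do not depend on $N$, which is always large.

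## 2. NCTV$\ell_1$ denoising model on fine grids

Given data $b\in U$, the model of [8] minimizes over $U$ the energy

$$E(u)=c_1A(u)+c_2B(u)+\|u-b\|_1,\qquad A(u)=\sum_\Omega|\nabla u|^{q_1},\quad B(u)=\sum_\Omega|\nabla^2u|^{q_2}.\tag{1}$$

We allow $0<q_1,q_2\le1$ and put
$$m=\frac{1+q_2}{2},\qquad \mu=1-m=\frac{1-q_2}{2}.$$
For $0<q\le1$ we use the subadditivity of $t^q$ and the inequality

$$y^q\ge s^q-s^{q-1}(s-y)_+\qquad(y\ge0,\ s>0).\tag{2}$$

A function $f:[0,1]^2\to[0,1]$ is a *cartoon* if there are a finite union $\Gamma$ of curves of finite length and finitely many $f_j\in C^2([0,1]^2;[0,1])$ such that $f$ equals some $f_j$ on each component of the complement of $\Gamma$. The clean image is $\bar u(x)=f(x/N)$. For $t\ge1$, only $O(Nt)$ pixels lie within distance $t$ of $N\Gamma$.

The entries of $b$ are independent, and for some $p_0<1/2$,
$$\mathbb P(b(x)>\bar u(x))\le p_0,\qquad \mathbb P(b(x)<\bar u(x))\le p_0 .$$
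This covers salt-and-pepper noise of any density below $1$, with salt and pepper equally likely. It also covers random-valued noise of density below $1/2$. Set $\delta=1/2-p_0$ and $r=\lceil8\lambda/\delta^2\rceil$.

**Lemma 2.1.** *With probability at least $1-2/N$, every rectangle $Q\subset\Omega$ of height at least $r$ and every $v\in\mathbb R^\Omega$ satisfy*

$$\|\bar u+v-b\|_Q-\|\bar u-b\|_Q\ge\delta\|v\|_Q-2r\|D_2v\|_Q.\tag{3}$$

*Proof.* Consider a vertical segment $I$ of $n$ pixels, $r\le n<2r$. By Hoeffding's inequality [7], more than $(1-\delta)n/2$ of them have $b>\bar u$ with probability at most $e^{-\delta^2r/2}\le N^{-4}$. The same holds for $b<\bar u$. We exclude these events for all of the at most $N^3$ segments.

Let $t$ be a value of $v$ of largest modulus on $I$. Then
$$\|\bar u+t-b\|_I-\|\bar u-b\|_I\ge\delta n|t|\ge\delta\|v\|_I.$$
Replacing $t$ by $v$ changes each of the $n$ terms by at most $\|D_2v\|_I$. Now partition $Q$ into such segments. ∎

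Through Section 4, all statements are made on the event of Lemma 2.1. The threshold comes from the next inequality.

**Lemma 2.2.** *For a sequence $v_0,\dots,v_n$ with differences $Dv$ and $D^2v$, for $1\le\ell\le n$ and $0<\tau\le\infty$,*

$$\sum\min(|Dv|,\tau)\le\frac{16}{\ell}\sum|v|+3\ell\sum\min(|D^2v|,\tau).\tag{4}$$

*In particular, if $1\le\tau^{-\mu}\le n$ and $\tau$ is finite, then*

$$\sum\min(|Dv|,\tau)\le16\,\tau^{\mu}\Big(\sum|v|+\sum|D^2v|^{q_2}\Big).\tag{5}$$

*Proof.* Split the first differences into blocks of between $\ell$ and $3\ell$ consecutive terms. On a block involving $k$ points, let $M=\max|Dv|$ and $S=\sum|D^2v|$. If $M>S$, all first differences have the same sign and modulus at least $M-S$. Pairing points symmetrically then gives $\sum|v|\ge(M-S)k^2/8$. Thus $M\le8k^{-2}\sum|v|+S$ in every case.

Truncate at $\tau$ and sum. Each point belongs to at most two blocks, so (4) follows. For (5), take $\ell=\tau^{-\mu}$ and use $\min(t,\tau)\le\tau^{1-q_2}t^{q_2}$. ∎

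Let $\operatorname{err}(u)=N^{-2}\|u-\bar u\|_1$. We say that $N\nabla u\to\phi$ *in measure* if, for each $\varepsilon>0$, only $o(N^2)$ pixels satisfy $|N\nabla u(x)-\phi(x/N)|>\varepsilon$. Convergence to $0$ while $\operatorname{err}(u)\to0$ is what we call staircasing.

**Theorem 2.3.** *Let $f$ be a cartoon. Assume $\log c_1,\log c_2=o(\log N)$ and $c_1\ge4r$, and let $\hat u$ be any global minimizer of (1).*

*(a) Suppose $2q_1<1+q_2$, and put*

$$\gamma=\frac1{2-q_1}\quad\text{if }q_1\le q_2,\qquad \gamma=\frac{1-q_1+q_2}{2-2q_1+q_2}\quad\text{if }q_1>q_2.\tag{6}$$

*Then $N\nabla\hat u\to0$ in measure and $\operatorname{err}(\hat u)\le N^{-\gamma+o(1)}$. Equality holds if $\nabla f\ne0$ somewhere outside $\Gamma$.*

*(b) Suppose $2q_1>1+q_2$. Put $\gamma_*=2(1+q_2)/(3-q_2)$, and let $\gamma=\gamma_*$ if $\Gamma$ is empty and $\gamma=\min(1,\gamma_*)$ otherwise. Then $N\nabla\hat u\to\nabla f$ in measure and $\operatorname{err}(\hat u)\le N^{-\gamma+o(1)}$. Equality holds if $\gamma=\gamma_*$ and $\nabla^2f\neq0$ somewhere outside $\Gamma$.*

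*Proof. Upper bound in (a).* Let $\theta=q_1$ if $q_1\le q_2$, and $\theta=q_2/(1-q_1+q_2)$ otherwise. Then $\gamma=1/(2-\theta)<1$. Also $\gamma>q_1$, because the numerator of $\gamma-q_1$ is $(1-q_1)^2$ in the first case and $(1-q_1)(1+q_2-2q_1)$ in the second.

Put $h=1/\lceil N^\gamma\rceil$ and $L=Nh$. Let $w=1$ in the first case and $w=h^{(q_2-q_1)/(1-q_1+q_2)}$ in the second. In the second case $h/w$ has order $N^{-1/(2-2q_1+q_2)}$, which is much larger than $1/N$. Hence, in both cases,
$$1\le w<L,\qquad w(h/w)^{q_1}+(h/w)^{q_2}\le2h^\theta .$$

Divide $[0,N]^2$ into cells of side $L$, cut each along a diagonal, and let $\Pi$ be the continuous piecewise affine interpolant of $f(\cdot/N)$. Let $\sigma$ be the continuous function equal to $kL$ on $[kL,(k+1)L-w]$ and affine in between, with $\sigma(N)=N$. Define $g(i,j)=\Pi(\sigma(i),\sigma(j))$.

In each cell, $g$ is constant on a square of side $L-w$ and affine on two rectangles and two triangles. So a cell has $O(Lw)$ pixels with $\nabla g\ne0$ and $O(L)$ pixels with $\nabla^2g\neq0$. Outside $O(NL)$ pixels near $N\Gamma$, both differences are $O(h/w)$ and $|g-\bar u|=O(h)$. Therefore
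$$A(g)+B(g)+\|g-\bar u\|_1\le C(Nh^{\theta-1}+N^2h)\le CN^{2-\gamma}.$$
Since $|D_2\hat u|\le1$, we have $\|D_2(\hat u-\bar u)\|_1\le A(\hat u)+CN$. Thus $E(\hat u)\le E(g)$ and (3) give

$$\delta\|\hat u-\bar u\|_1+\tfrac12c_1A(\hat u)+c_2B(\hat u)\le N^{2-\gamma+o(1)}.\tag{7}$$

This bounds the error. It also bounds the mean of $|N\nabla\hat u|^{q_1}$ by $N^{q_1-\gamma+o(1)}$, which tends to zero.

*Lower bound in (a).* By symmetry, assume $|\partial_1f|\ge\kappa$ on a square disjoint from $\Gamma$. Fix a small $\varepsilon>0$, and now put $h=N^{-\gamma-\varepsilon}$ and $L=\lceil Nh\rceil$. The square contains at least $\kappa N/h$ disjoint horizontal segments of $L$ pixels. On each, the $\ell_1$ distance from $\bar u$ to the constants is at least $\kappa Lh$. Hence, for a small $\kappa'>0$, a segment on which $\hat u$ oscillates by at most $\kappa'h$ contributes at least $\kappa Lh/2$ to $\|\hat u-\bar u\|_1$.

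On any other segment let $M$ be the largest modulus of a first difference of $\hat u$. Its contribution to $A(\hat u)$ is at least $\kappa\max(h^{q_1},hM^{q_1-1})$. If all first differences have modulus at least $M/2$, this contribution is also at least $\kappa LN^{-q_1}$. Otherwise the contribution to $B(\hat u)$ is at least $(M/2)^{q_2}$. Since
$$\max(hM^{q_1-1},M^{q_2})\ge h^{q_2/(1-q_1+q_2)},$$
the segment contributes at least $\kappa\min(h^\theta,LN^{-q_1})$ to $A+B$.

If half of the segments were of this second kind, then
$$A(\hat u)+B(\hat u)\ge\kappa\min\big(N^{2-\gamma+\varepsilon(1-\theta)},N^{2-q_1}\big),$$
contrary to (7). So $\operatorname{err}(\hat u)\ge\kappa N^{-\gamma-\varepsilon}$.

*A stability estimate for (b).* Let $0<\gamma\le\gamma_*$ and suppose that $g\in U$ satisfies

$$|\nabla g|\le C_0/N\ \text{ outside }O(N^{2-\gamma})\text{ pixels},\qquad B(g)+\|g-\bar u\|_1=O(N^{2-\gamma}).\tag{8}$$

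We claim that, for every $u\in U$ and $v=u-g$,

$$E(u)-E(g)\ge\tfrac\delta2\|v\|_1+\tfrac{c_2}2B(v)-N^{2-\gamma+o(1)}.\tag{9}$$

Put $\tau_1=10C_0/N$. Wherever $|\nabla g|\le C_0/N$,
$$c_1\big(|\nabla u|^{q_1}-|\nabla g|^{q_1}\big)-2r|D_2v|\ge-2c_1\min(|\nabla v|,\tau_1)^{q_1}.$$
For $|\nabla v|\le\tau_1$ this follows from subadditivity. Otherwise $|\nabla u|\ge9|\nabla g|$, and the left side is at least $\frac{c_1}2(|\nabla u|^{q_1}-3|\nabla g|^{q_1})$, which is nonnegative because $q_1>1/2$. At the exceptional pixels the left side is at least $-Cc_1$.

Let $\tau_0=(N/2)^{-1/\mu}$, and let $\tau$ run through the numbers $2^j\tau_0\le\tau_1$, $j\ge0$. Then
$$\min(|\nabla v|,\tau_1)^{q_1}\le\tau_0^{q_1}+2\sum_\tau\tau^{q_1-1}\min(|\nabla v|,\tau).$$
Apply (5) to rows and columns. Since $q_1-1+\mu=q_1-m>0$, we obtain
$$\sum_\Omega\min(|\nabla v|,\tau_1)^{q_1}\le CN^{2-q_1/\mu}+CN^{m-q_1}\big(\|v\|_1+B(v)\big).$$
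Here $q_1/\mu>\gamma_*$, and $c_1N^{m-q_1}=o(\min(1,c_2))$. Finally, $B(u)\ge B(v)-B(g)$, while (3) gives
$$\|u-b\|_1-\|g-b\|_1\ge\delta\|v\|_1-2r\|D_2v\|_1-2\|g-\bar u\|_1.$$
Adding these estimates proves (9).

*Upper bound in (b).* Put $h=1/\lceil N^{\gamma_*/2}\rceil$. Obtain $g$ from $\bar u$ by replacing each $f_j$ with its piecewise affine interpolant on the triangulated mesh of size $h$. Away from the $O(N)$ pixels next to $N\Gamma$,
$$|g-\bar u|\le Ch^2,\qquad|\nabla g|\le C/N,\qquad|\nabla^2g|\le Ch/N,$$
and $\nabla^2g\ne0$ at only $O(N/h)$ pixels. As $(N/h)^{1-q_2}=O(N^{2-\gamma_*})$, condition (8) holds. Moreover $N\nabla g\to\nabla f$ in measure.

For $v=\hat u-g$, (9) gives $\|v\|_1+B(v)\le N^{2-\gamma+o(1)}$, which bounds the error. Since $\gamma>m$, (5) yields
$$\sum_\Omega\min(N|\nabla v|,1)\le N^{2+m-\gamma+o(1)}=o(N^2).$$
Hence $N\nabla\hat u\to\nabla f$ in measure.

*Lower bound in (b).* For some $\xi\in\{(1,0),(0,1),(1,1)\}$ we have $|\partial_\xi^2f|\ge\kappa$ on a square disjoint from $\Gamma$. Put $h=N^{-\gamma_*/2-\varepsilon}$ and $L=\lceil Nh\rceil$, and take $\kappa N/h$ disjoint segments of $L$ pixels in direction $\xi$ there. Second differences of step $\lfloor L/3\rfloor$ show that, on each segment, $\bar u$ has $\ell_1$ distance at least $\kappa Lh^2$ from the affine functions.

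If $\sum|D_\xi^2\hat u|\le\kappa'h/N$ on a segment, then $\hat u$ is within $2\kappa'h^2$ of an affine function there. For small $\kappa'$, that segment contributes at least $\kappa Lh^2/2$ to $\|\hat u-\bar u\|_1$. Each $D^2_\xi\hat u$ is a fixed combination of nearby entries of $\nabla^2\hat u$. So if half of the segments violated the condition, then
$$B(\hat u)\ge\kappa(N/h)^{1-q_2}=\kappa N^{2-\gamma_*+\varepsilon(1-q_2)}.$$
This contradicts $B(\hat u)\le B(v)+B(g)\le N^{2-\gamma_*+o(1)}$. Thus $\operatorname{err}(\hat u)\ge\kappa N^{-\gamma_*-2\varepsilon}$. ∎

As $q_1$ increases to $m<1$, the exponent (6) tends to $m$, whereas the exponent in (b) is strictly larger and independent of $q_1$. For $q_1=q_2=0.9$, as in [8], minimizers staircase and $\gamma=10/11$. Raising $q_1$ above $0.95$ removes the staircases and gives $\gamma\ge1$.

No estimator improves on the exponent $1$ uniformly over cartoons with bounded edge length. Indeed, shift a vertical edge between two constants by zero or one pixel, independently in each row. When the pixel concerned is overwritten, the data do not reveal the shift. At any fixed positive noise density, the expected error is therefore at least $\kappa/N$.

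## 3. Exact recovery by NCTV$\ell_1$

Call $f:[0,1]^2\to[0,1]$ *banded* if there are $0=t_0<\dots<t_J=1$ such that $f$ is affine on each strip $(t_{l-1},t_l]\times[0,1]$ and has a nonzero jump at every point of each interior dividing segment. The gradients on the strips are arbitrary.

For $e=\lfloor Nt_l\rfloor$, $0<l<J$, the pixels of column $e$ are *jump pixels*. Those of columns $e$ and $e+1$ are *irregular*, and the remaining pixels form the *regular* set $\Omega'$. We use these facts:

- $\nabla^2\bar u=0$ on $\Omega'$, and $|\nabla^2\bar u|\ge\kappa$ elsewhere.
- $|D_1\bar u|\ge\kappa$ at jump pixels, and $|\nabla\bar u|\in\{0\}\cup[\kappa/N,C/N]$ elsewhere.
- $|D_2\bar u|\le C/N$ everywhere.

In this section and the next we assume

$$2q_1>1+q_2,\qquad c_1=\lambda^K,\qquad c_2=1/\lambda,\qquad K\ge\frac{60}{1-q_2}\ \text{ fixed}.\tag{10}$$

These weights depend on neither the image nor the noise density.

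**Theorem 3.1.** *Assume (10) and let $f$ be banded. For large $N$,*
$$E(u)\ge E(\bar u)+\tfrac\delta2\|u-\bar u\|_1\qquad\text{for all }u\in U.$$
*In particular, $\bar u$ is the unique global minimizer.*

*Proof.* Let $v=u-\bar u$, $P=\sum_{\Omega'}|\nabla^2v|^{q_2}$ and $X=\|v\|_1+c_2P$. Define
$$T(\tau)=\sum_\Omega\min(|D_2v|,\tau)+\sum_{\text{non-jump pixels}}\min(|D_1v|,\tau).$$
The identity $v(e,j)=2v(e-1,j)-v(e-2,j)+D_{11}v(e-1,j)$ and its mirror image express $D_{22}v$ at an irregular pixel through boundedly many nearby entries of $\nabla^2v$ on $\Omega'$. So (5), applied to the columns and to the rows of each strip, gives
$$T(\tau)\le C\lambda\tau^\mu X\qquad(1/N\le\tau\le1).$$

Put $\tau_1=\lambda^2/c_1$. Let $d=|D_2v|$ where $|D_2v|>\tau_1$, and $d=0$ elsewhere. Then $d\le2|D_2u|$ and $\|D_2v\|_1\le T(\tau_1)+\tau_1^{-1}\sum d^2$. By (10), $rT(\tau_1)=o(X)$. Using (3), and (2) at the irregular pixels, we find

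$$E(u)-E(\bar u)\ge\delta\|v\|_1+c_2P-o(X)+c_1\Big(A(u)-A(\bar u)-\frac{2r}{\lambda^2}\sum_\Omega d^2\Big).\tag{11}$$

Let $\tau_2=N^{-1/4}$ and $\ell=\lceil N^{1/8}\rceil$. It suffices to prove

$$A(u)-A(\bar u)\ge\kappa\sum_\Omega d^2-C\Big(N^{1-q_1}T(1/N)+T(\tau_2)+\|v\|_1/\ell\Big).\tag{12}$$

Indeed, $r/\lambda^2\to0$, and the last bracket is at most $N^{-\kappa}X$ because $q_1>m$.

At a non-jump pixel,

$$|\nabla u|^{q_1}-|\nabla\bar u|^{q_1}\ge\kappa d^2-CN^{1-q_1}\min(|\nabla v|,1/N).\tag{13}$$

For $d=0$ this follows from (2), or is trivial if $\nabla\bar u=0$. For $d>0$ it follows from $|\nabla u|\ge d/2$ and $|\nabla\bar u|=o(\tau_1)$.

Now let $z=(e,j)$ be a jump pixel. Consider the window of pixels $(i,j)$ with $e-\ell<i\le e+\ell$, and let $V$ be the sum of $|v|$ over it. Choose $z_-$ and $z_+$ minimizing $|v|$ in its left and right halves. Then $|v(z_-)|+|v(z_+)|\le V/\ell$. Let $I$ run from $z_-$ up to, but not including, $z_+$. Telescoping gives

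$$|D_1v(z)|\le V/\ell+\|D_1v\|_{I\setminus\{z\}}.\tag{14}$$

*Case 1: $V\le\tau_2$.* Then $|D_1v|\le\tau_2$ on $I$. If $d(z)>0$, then at $z$ we have $|\nabla u|^2-|\nabla\bar u|^2\ge d^2/4-C\tau_2\ge d^2/8$, and hence $|\nabla u|^{q_1}-|\nabla\bar u|^{q_1}\ge\kappa d^2$. If $d(z)=0$, then $|D_2\bar u|\le\tau_2$ and (2) give, at $z$,
$$|\nabla u|^{q_1}-|\nabla\bar u|^{q_1}\ge-C\big(|D_1v|+\min(|D_2v|,\tau_2)\big).$$
By (14), these losses add up to at most $C(T(\tau_2)+\|v\|_1/\ell)$.

*Case 2: $V>\tau_2$.* Put
$$H=|u(z_+)-u(z_-)|,\qquad S=\|D_2u\|_I,\qquad Y=\sum_I|\nabla u|^{q_1}.$$
Subadditivity and the triangle inequality give $Y\ge(H^2+S^2)^{q_1/2}$. Also $\sum_Id^2\le4\min(S^2,Y)$ and $H\le1$. If $Y\ge2$, then $Y-H^{q_1}\ge Y/2$. If $Y<2$, then $S\le4$ and $Y-H^{q_1}\ge\kappa S^2$. In both cases $Y\ge H^{q_1}+\kappa\sum_Id^2$.

On the other hand, $H\ge|\nabla\bar u(z)|-V/\ell-C\ell/N$. Since $q_1>1/2$ and $V>\tau_2$, (2) yields
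$$\sum_I|\nabla\bar u|^{q_1}\le H^{q_1}+C\big(V/\ell+\ell N^{-q_1}\big)\le H^{q_1}+CV/\ell.$$
So $I$ contributes at least $\kappa\sum_Id^2-CV/\ell$ to $A(u)-A(\bar u)$.

The windows are disjoint. Adding the two cases and using (13) at all remaining pixels proves (12). ∎

## 4. Iteratively reweighted $\ell_1$ algorithm for NCTV$\ell_1$

We now turn to the algorithm of [8], a form of the reweighting method of [2]. We use the tangent weights on which the convergence proof in [8] rests.

**Algorithm 1 (IR$\ell_1$).** Fix $\nu\in(0,1)$, put $\eta_k=\nu^k$, and let $u^{(0)}$ be constant. For $k=0,1,\dots$:

1. Set $\alpha=c_1q_1(|\nabla u^{(k)}|+\eta_k)^{q_1-1}$ and $\beta=c_2q_2(|\nabla^2u^{(k)}|+\eta_k)^{q_2-1}$.
2. Let $u^{(k+1)}$ be any minimizer over $U$ of

$$J_k(u)=\sum_\Omega\big(\alpha|\nabla u|+\beta|\nabla^2u|\big)+\|u-b\|_1.\tag{15}$$

Define
$$\bar\alpha_k=c_1\eta_k^{q_1-1},\qquad\bar\beta_k=c_2\eta_k^{q_2-1},\qquad W_k=c_1\eta_k^{q_2-1},\qquad R_k=\lceil\lambda^2W_k\rceil.$$
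Then $\kappa c_1\le\alpha\le\bar\alpha_k\le W_k$ and $\beta\le\bar\beta_k\le W_k$. Because $2q_1>1+q_2$, there is a least index $k_*=O(\log\log N)$ such that

$$\bar\beta_k\ge\lambda\bar\alpha_k^2\qquad\text{for all }k\ge k_*.\tag{16}$$

For $k\le k_*+1$, both $1/\eta_k$ and $R_k$ are bounded by a fixed power of $\lambda$. Within step $k$ we drop the index and write $u=u^{(k+1)}$ and $v=u-\bar u$. Let $Q_t(x)=\{y\in\Omega:|y-x|_\infty\le t\}$.

**Lemma 4.1.** *Suppose $R\le\sqrt N$. For every pixel $x$ there is an integer $t\in[R,2R]$ such that $Q=Q_t(x)$ and $Z=\|v\|_{Q_{t+3}(x)\setminus Q_{t-3}(x)}$ satisfy $WZ\le C\lambda^{-1}(\|v\|_Q+N^{-2})$ and*

$$\sum_Q\Big[\alpha\big(|\nabla u|-|\nabla\bar u|\big)+\beta\big(|\nabla^2u|-|\nabla^2\bar u|\big)\Big]+\delta\|v\|_Q\le2r\|D_2v\|_Q+CWZ.\tag{17}$$

*Proof.* The function $M(t)=N^{-2}+\|v\|_{Q_t(x)}$ is nondecreasing, with values in $[N^{-2},2N^2]$. Among $\lfloor R/6\rfloor$ successive layers of width six, one therefore has $M(t+3)/M(t-3)\le1+C\lambda/R$. This bounds $WZ$.

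Compare $u$ in (15) with the image equal to $\bar u$ on $Q$ and to $u$ elsewhere. The stencils that cross the boundary of $Q$ cause an error of at most $CWZ$. Now (3) gives (17). ∎

**Lemma 4.2.** *For $1\le\ell\le\kappa N$, and with $Q,Z$ as above or with $Q=\Omega$, $Z=0$,*

$$\|\nabla v\|_Q\le C\ell^{-1}\|v\|_Q+C\ell\big(\|\nabla^2v\|_{Q}+Z\big).\tag{18}$$

*If $f$ is banded, $\|\nabla^2v\|_Q$ may be replaced by $\|\nabla^2v\|_{Q\cap\Omega'}$.*

*Proof.* For $Q=\Omega$, apply (4) with $\tau=\infty$ to rows and columns. In the banded case, use the rows of each strip and treat $D_{22}v$ at irregular pixels as in Theorem 3.1. Bound $D_1v$ at jump pixels by (14), with windows of length proportional to $N$. These arguments hold for every $v$. Applying the result to $v\mathbf 1_Q$ gives the local form. ∎

The next theorem concerns limits whose Hessian vanishes on most of the grid, a case outside the hypothesis of [8, Theorem 3.1].

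**Theorem 4.3.** *Assume (10) and let $f$ be banded. For large $N$, Algorithm 1 satisfies $u^{(k)}=\bar u$ for all $k\ge k_*+2$, where $k_*=O(\log\log N)$.*

*Proof. Step 1: the iterates approach $\bar u$.* Put $\varepsilon=\lambda^{10}c_1^{-1/4}$. By (10), $\varepsilon\to0$ and $\varepsilon^{q_2-1}\ge\lambda^5$. We show by induction that $\|u^{(k+1)}-\bar u\|_\infty\le\varepsilon$ for $k\le k_*$.

Either $u^{(k)}$ is constant and $\eta=1$, or $u^{(k)}$ is within $\varepsilon$ of $\bar u$. In both cases $\beta\le Cc_2$ at irregular pixels, and $\alpha$ is no larger at a jump pixel than at any non-jump pixel.

Fix $x$ and take $Q$ from Lemma 4.1. Row $j$ of $Q$ contains at most one jump pixel. Let $h_j$ be $|D_1\bar u|$ at that pixel, or $0$ if there is none. Let $a_j$ be the minimum of $\alpha$ on the row, $S_j$ the sum of $|D_2u|$ on it, and $Z_j$ the part of $Z$ lying in row $j$. Summing along the row,
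$$\sum\alpha|\nabla\bar u|\le a_jh_j+CWR/N,\qquad\sum|D_1u|\ge h_j-Z_j-CR/N.$$
The triangle inequality then gives
$$\sum\alpha|\nabla u|\ge a_j\big(h_j^2+S_j^2\big)^{1/2}-CW(Z_j+R/N).$$
As $h_j\le1$, we have $(h_j^2+S_j^2)^{1/2}-h_j\ge\frac13\min(S_j,S_j^2)$. The second-order terms at irregular pixels are at least $-Cc_2(\|v\|_Q+Z)$ in total. So (17) implies

$$\kappa c_1\sum_j\min(S_j,S_j^2)+\sum_{Q\cap\Omega'}\beta|\nabla^2v|+\frac\delta2\|v\|_Q\le2r\|D_2v\|_Q+N^{-1+o(1)}.\tag{19}$$

Suppose first that $\eta^{q_2-1}\le\lambda^5$. Then $Q$ has $O(\lambda^7c_1)$ rows. Use $\|D_2v\|_Q\le\sum S_j+CR^2/N$ and
$$2rS_j\le\tfrac12\kappa c_1\min(S_j,S_j^2)+C\lambda^2/c_1.$$
Inequality (19) gives $\|v\|_Q\le C\lambda^9$, and $|D_2v|\le C\lambda^5c_1^{-1/2}$ on $Q$. Averaging over $n=\lceil c_1^{1/4}\rceil$ vertically consecutive pixels containing $x$, we get
$$|v(x)|\le C\lambda^9/n+Cn\lambda^5c_1^{-1/2}\le\varepsilon.$$

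Suppose next that $\eta^{q_2-1}>\lambda^5$. On $\Omega'$ we then have $\beta\ge\kappa c_2\max(\eta,\varepsilon)^{q_2-1}\ge\kappa\lambda^4$. By Lemma 4.2 with $\ell=\lambda^2$, the term $2r\|D_2v\|_Q$ is absorbed by the left side of (19). Hence $|v(x)|\le N^{-1+o(1)}$, which completes the induction.

By (16), the second alternative holds at $k=k_*$. In particular, $\|u^{(k_*+1)}-\bar u\|_\infty\le\eta_{k_*+1}$.

*Step 2: exactness.* Let $k>k_*$ and assume $\|u^{(k)}-\bar u\|_\infty\le\eta$. Then $\beta\ge\kappa\bar\beta$ on $\Omega'$ and $\beta\le Cc_2$ elsewhere. Wherever $\nabla\bar u\ne0$, we have $\alpha\le CM$, where
$$M=c_1\max(\eta,1/N)^{q_1-1}\le\bar\alpha.$$
Therefore (3) gives
$$0\ge J_k(u)-J_k(\bar u)\ge(\delta-Cc_2)\|v\|_1+\kappa\bar\beta\|\nabla^2v\|_{\Omega'}-CM\|\nabla v\|_1.$$
By (16) and Lemma 4.2 with $\ell=\lambda^{1/2}M=o(N)$,
$$M\|\nabla v\|_1\le C\lambda^{-1/2}\big(\|v\|_1+\bar\beta\|\nabla^2v\|_{\Omega'}\big).$$
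Thus $v=0$. The constants do not depend on $k$, so this step repeats indefinitely. ∎

For curved edges and curved intensities we have the following guarantee.

**Theorem 4.4.** *Assume (10) and $q_2>3/4$, and let $f$ be any cartoon. Let $k_0=O(\log N)$ be the first index with $\eta_{k_0}\le N^{-1/q_2}$. Uniformly in $k>k_0$, the iterates of Algorithm 1 satisfy*
$$E(u^{(k)})\le\min_UE+N^{1+o(1)},\qquad\operatorname{err}(u^{(k)})\le N^{-1+o(1)},$$
*and $N\nabla u^{(k)}\to\nabla f$ in measure.*

*Proof.* For $k\le k_0$ we have $R_k\le N^{(1-q_2)/q_2+o(1)}$. Since $q_2>3/4$, this gives $R_k^3\le N$ and $R_k^2/N^2=o(\eta_{k+1})$, uniformly in $k\le k_0$.

Let $G_k$ be the set of pixels whose sup-distance from $N\Gamma$ exceeds $2+3\sum_{j<k}R_j$. The radii grow geometrically, so at most $CNR_k$ pixels lie outside $G_{k+1}$. On $G_0$ we have $|\nabla\bar u|\le C/N$ and $|\nabla^2\bar u|\le C/N^2$. We claim that for $k\le k_0$, on $G_{k+1}$,

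$$\bar\alpha_k|\nabla v|+\bar\beta_k|\nabla^2v|\le N^{-1+o(1)},\qquad|\nabla^2u^{(k+1)}|\le\eta_{k+1}.\tag{20}$$

Fix $x\in G_{k+1}$. The box $Q$ of Lemma 4.1 lies in $G_k$. If $k\le k_*$, then $\alpha\ge2r$ and (17) give $\|v\|_Q\le CWR^2/N=N^{-1+o(1)}$, which implies (20).

If $k>k_*$, the induction hypothesis gives $\beta\ge\kappa\bar\beta$ on $Q$. Then (17) yields
$$\kappa\bar\beta\|\nabla^2v\|_Q+\delta\|v\|_Q\le2\bar\alpha\|\nabla v\|_Q+C\bar\beta R^2/N^2+CWZ.$$
By (16) and Lemma 4.2 with $\ell=\lambda^{1/2}\bar\alpha$,
$$\bar\alpha\|\nabla v\|_Q\le C\lambda^{-1/2}\big(\|v\|_Q+\bar\beta\|\nabla^2v\|_Q+WZ\big).$$
Together these give
$$\bar\alpha\|\nabla v\|_Q+\bar\beta\|\nabla^2v\|_Q\le C\bar\beta R^2/N^2.$$
Since $\bar\beta\le R$, both parts of (20) follow from the bounds on $R_k$.

Let $E_\eta$ be the energy (1) with $|\nabla u|+\eta$ and $|\nabla^2u|+\eta$ in place of the two norms. It is increasing in $\eta$. By concavity, $J_k$ is, up to a constant, a majorant of $E_{\eta_k}$ that touches it at $u^{(k)}$. As in [8], it follows that $E_{\eta_k}(u^{(k+1)})\le E_{\eta_k}(u^{(k)})$. Put
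$$\Delta_k=E_{\eta_k}(u^{(k+1)})-E_{\eta_k}(\bar u).$$
From $(1+t)^q\le1+qt$ and $J_0(u^{(1)})\le J_0(\bar u)$ we get $\Delta_0\le Cc_1N$. Furthermore,
$$\Delta_{k+1}-\Delta_k\le(E_{\eta_{k+1}}-E_{\eta_k})(u^{(k+1)})-(E_{\eta_{k+1}}-E_{\eta_k})(\bar u).$$

The function $t\mapsto(t+\eta_{k+1})^q-(t+\eta_k)^q$ has modulus at most $\eta_k^q$ and Lipschitz constant at most $C\eta_k^{q-1}$. By (20), the pixels of $G_{k+1}$ contribute at most $N^{1+o(1)}$ to the right side. The others contribute at most
$$CNR_kc_1\eta_k^{q_2}\le N^{1+o(1)}\eta_k^{2q_2-1}\le N^{1+o(1)}.$$
Summing $O(\log N)$ increments gives $\Delta_{k_0}\le N^{1+o(1)}$. As $N^2\eta_{k_0}^{q_2}\le N$, every $k>k_0$ satisfies
$$E(u^{(k)})\le E_{\eta_{k_0}}(u^{(k_0+1)})\le E(\bar u)+N^{1+o(1)}.$$

Finally, $B(\bar u)\le CN+CN^{2-2q_2}\le CN$, so $g=\bar u$ satisfies (8) with $\gamma=1$. By (9), $\min_UE\ge E(\bar u)-N^{1+o(1)}$ and
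$$\|u^{(k)}-\bar u\|_1+B(u^{(k)}-\bar u)\le N^{1+o(1)}.$$
Convergence of the gradients follows from (5), as in Theorem 2.3(b). ∎

## 5. Comparison with TV$\ell_1$ and with equal exponents

We finish by showing that no choice of weights extends Theorem 3.1 to the remaining exponents. These include TV$\ell_1$ ($q_1=q_2=1$, $c_2=0$) and the whole diagonal $q_1=q_2$. Let $f(s,t)$ equal $1/4$ for $s\le1/3$, equal $3/4$ for $1/3<s\le2/3$, and equal $s-1/2$ for $s>2/3$. This image is banded.

**Theorem 5.1.** *Suppose $2q_1\le1+q_2$. Corrupt this image by independent salt-and-pepper or uniform random-valued noise of any fixed density $p>0$. With probability tending to one, there are no $c_1,c_2\ge0$ for which $\bar u$ minimizes (1).*

*Proof.* Let $n=\lfloor\lambda^{1/3}\rfloor$. A given $n\times n$ block has $b\ge3/4$ throughout with probability at least $(p/4)^{n^2}=N^{-o(1)}$. So with probability tending to one, the interior of the first strip contains such a block. Assume that it does and that $\bar u$ is a minimizer. We test three competitors.

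First raise $\bar u$ to $3/4$ on the block. The fidelity term drops by $n^2/2$, while $A$ and $B$ grow by $O(n)$. Hence $c_1+c_2\ge\kappa n$.

Next set column $\lfloor N/3\rfloor$ of $\bar u$ to $1/2$. In each row, two second differences of modulus $1/2$ are replaced by two of modulus $1/4$. Hence
$$2c_2\big(2^{-q_2}-4^{-q_2}\big)\le2c_1+\tfrac14.$$
Together with the first test, this gives $c_1\ge\kappa n$ and $c_2\le C_1c_1$ for a constant $C_1$.

Finally put $M=C_1+1$ and $L=\lceil MN^\mu\rceil=o(N)$. Give the last $L$ columns of $\bar u$ the value of column $N-L$. Comparing energies and dividing by $N$, we get
$$c_1LN^{-q_1}\le c_2N^{-q_2}+L^2/N\le\big(C_1c_1+(M+1)^2\big)N^{-q_2}.$$
Since $\mu+q_2=m\ge q_1$, the left side is at least $c_1MN^{-q_2}$. Thus $c_1\le(M+1)^2$, which contradicts $c_1\ge\kappa n$. ∎

## 6. Conclusions

The inequality $2q_1>1+q_2$ is exactly the condition under which NCTV$\ell_1$ can be tuned to recover all banded images. Off the critical line, and for the weights of Theorem 2.3, it also decides whether minimizers recover the gradient of a cartoon or replace it by staircases. With the weights (10), IR$\ell_1$ terminates at banded images. For $q_2>3/4$ it also attains the optimal worst-case error exponent on cartoons.

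The results are asymptotic, and the power $K$ in (10) has not been optimized. The negative statements concern global minimizers, so they do not conflict with the experiments in [8], which use a few iterations at moderate resolution. We have not settled staircasing on the critical line, exact recovery at corners and junctions, or Theorem 4.4 for $q_2\le3/4$.
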